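# Depth versus Lifting in Willems' Fundamental Lemma for Fast-Sampled Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonlinear system has a Koopman linear embedding, a sufficiently deep and rich trajectory library predicts exactly, and lifting functions are unnecessary. We ask what depth achieves, and what lifting functions add, when no embedding exists. We consider single-output real-analytic plants with $n$ states, sampled by zero-order hold with period $\tau\to0$. Errors are root-mean-square, for noise-free data and bounded i.i.d. inputs. Unless the output is exactly a free response plus a fixed linear response to the input, there is an index $\kappa\le 2n$ with the following properties. For a fixed number of prediction steps, a library with $T$ past samples has error of exact order $\tau^{\min(T,\kappa)}$, and no Koopman linear model of any dimension improves on the order $\tau^\kappa$. As $\tau\to0$ and then $T\to\infty$, the ratio of the one-step errors of the library and the best Koopman linear model tends to the product of the moduli of the unstable sampling zeros of $\kappa$ integrators. For a short past window of fixed duration, the $N$-step ratio tends to one whenever $N\to\infty$ and $N\tau\log^2\tau\to0$. An example shows that the last condition cannot be weakened.

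## I. Introduction

Linear predictors make predictive control of nonlinear plants computationally cheap. They can be built by lifting the state through a dictionary of nonlinear functions [2], or by combining recorded trajectories as in Willems' fundamental lemma [3], [4]. Shang, Cortés and Zheng [1] connected the two constructions. If the plant has a Koopman linear embedding of order $n_z$, a rich trajectory library with $n_z$ past samples is exact. They drew two conclusions: the *depth* of the library matters, and learning the lifting functions is redundant.

Exact embeddings are rare. Under mild assumptions, an embedding that recovers the state confines all nonlinearities to an autonomous subsystem [5]. Related obstructions, and the bias caused by a constant lifted input matrix, are studied in [6]–[8]. For general plants, dictionaries of time derivatives admit Taylor-type upper bounds on the prediction error [9].

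On the side of the fundamental lemma, closed-loop guarantees are available if an approximate embedding of given accuracy is assumed [10]. Short windows of samples are known to approximate derivative coordinates [11], and local integrator models underlie model-free control [12]. To our knowledge, no earlier result determines how the error of a library depends on its depth for a general analytic controlled plant, or compares that error sharply with the best possible dictionary.

We therefore ask: *without a Koopman linear embedding, when does depth stop improving the order of accuracy, and how much could lifting functions still gain?* We answer this for fast-sampled single-output analytic plants under Assumption 1 below. Each past sample gains one power of $\tau$ until the depth reaches a *saturation index* $\kappa$, which is either infinite or at most $2n$ (Proposition 1). When $\kappa$ is finite, no dictionary achieves a higher order (Theorem 1). A finite library attains this order under a version of the lifted excitation condition of [1] (Theorem 2).

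For finite $\kappa$ we then compute the remaining advantage of lifting. In the limit of fast sampling followed by large depth, it depends only on $\kappa$ and the number of prediction steps, and it is worth at most $n-1$ steps of look-ahead (Theorem 3). With a short window of fixed duration, it vanishes for horizons that contain many samples and last $o(1/\log^2\tau)$ time units. This threshold is sharp (Theorem 4).

Section II defines the two prediction errors. Section III contains the main results, Section IV works out examples, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* We write $\mathrm{col}$ for vertical stacking, $v_{i:j}=\mathrm{col}(v_i,\dots,v_j)$, and $\Delta v_k=v_{k+1}-v_k$. The Lie derivative along $f$ is $L_f$. For random variables, $\|\cdot\|$, distance and orthogonality refer to $L^2$. For vectors and polynomials, $\|\cdot\|$ is the Euclidean norm of the entries or coefficients. In estimates, $c$ and $C$ are positive constants whose values may change.

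## II. Preliminaries and Problem Statement

### A. Koopman linear models for sampled systems

Consider the plant
$$
\dot x=F(x,u),\qquad y=h(x), \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R$. The input equals $u_k$ on $[k\tau,(k+1)\tau)$, and we set $x_k=x(k\tau)$ and $y_k=h(x_k)$.

**Assumption 1.** The maps $F$ and $h$ are real analytic, and solutions with constant inputs exist for all $t\ge0$. The variables $x_0,u_0,u_1,\dots$ are independent. The law of $x_0$ has compact support $\mathcal X$ with nonempty interior. The inputs share a law with compact support $\mathcal U$, zero mean and positive definite covariance. Neither law depends on $\tau$.

Assumption 1 is in force throughout, and inputs always take values in $\mathcal U$. Binary inputs are allowed. An analytic function of $(x_0,u_0)$ that is zero in $L^2$ vanishes on $\mathcal X\times\mathcal U$ by continuity, and hence on $\mathbb R^n\times\mathcal U$.

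A *Koopman linear model* consists of a lifting $\Phi:\mathbb R^n\to\mathbb R^{n_z}$ and a system $z_{k+1}=Az_k+Bu_k$, $\hat y_k=Cz_k$, initialized at the lifted current state. It is a *Koopman linear embedding* if $z_k=\Phi(x_k)$ and $\hat y_k=y_k$ along all trajectories.

Let $T,N\ge1$ and $L=T+N$. The current time is $s=T-1$, and we want to predict $y_{s+N}=y_{L-1}$. Define the closed subspace
$$
\mathcal M=\{\psi(x_0,u_{0:s-1})+\Theta u_{s:L-1}\},
$$
where $\psi$ is any square-integrable function and $\Theta$ is any constant row vector. Put
$$
d_{T,N}(\tau)=\operatorname{dist}(y_{L-1},\mathcal M). \tag{2}
$$
This is the error of the best Koopman linear model for the horizon $N$. Indeed, every square-integrable prediction of such a model lies in $\mathcal M$, even if the lifting also uses delayed states and inputs. Conversely, the optimal $\psi$ is a conditional expectation that depends only on $x_s$, and a shift register realizes the optimal predictor.

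### B. Willems' fundamental lemma

Arrange $l$ input-output trajectories of length $L$ as the columns of a library. Let $U_{\rm P},Y_{\rm P}$ hold their first $T$ samples and $U_{\rm F},Y_{\rm F}$ their last $N$ samples. For a new trajectory, one solves
$$
\mathrm{col}(U_{\rm P},Y_{\rm P},U_{\rm F})\,g=\mathrm{col}(u_{\rm ini},y_{\rm ini},u_{\rm F}) \tag{3}
$$
and predicts $y_{\rm F}$ by $Y_{\rm F}g$. We call $T$ the depth; it is $T_{\rm ini}$ in [1].

Suppose the plant has an embedding of order $n_z\le T$. The library has *lifted excitation* if the vectors $\mathrm{col}(u^i,\Phi(x_0^i))$, formed from its inputs and initial states, span $\mathbb R^{mL+n_z}$. In that case (3) is solvable and the prediction is exact [1, Theorem 3].

For a general plant, the minimum-norm solution of (3) gives the least-squares predictor. With independent columns and $l\to\infty$, the law of large numbers shows that its error in $y_{L-1}$ tends to
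$$
e_{T,N}(\tau)=\operatorname{dist}(y_{L-1},\mathcal L), \tag{4}
$$
where $\mathcal L$ is the span of the entries of $u_{0:L-1}$ and $y_{0:T-1}$. No predictor that is linear in these data does better.

### C. Problem statement

Since $\mathcal L\subset\mathcal M$, we have $e_{T,N}\ge d_{T,N}$. The comparison favors lifting: the model knows the full state and may apply any function to it, while the library sees one output. We want to determine both errors, and their ratio, as $\tau\to0$.

## III. From the Depth of the Library to Prediction Accuracy

### A. The saturation index

Let $f(x)=\mathbb E\,F(x,u_0)$, which is analytic, and let $\phi_j=L_f^jh$. For $j\ge1$, write
$$
L_{F(\cdot,u)}\phi_{j-1}(x)=\phi_j(x)+b_ju+r_j(x,u), \tag{5}
$$
where the constant row $b_j$ is chosen to make $r_j(x_0,u_0)$ orthogonal to the entries of $u_0$. Note that $\mathbb E\,r_j(x,u_0)=0$ for every fixed $x$.

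**Definition 1 (Saturation index).** The saturation index $\kappa$ is the least $j\ge1$ for which $r_j$ is not identically zero on $\mathbb R^n\times\mathcal U$. If there is no such $j$, then $\kappa=\infty$.

For $F=f(x)+G(x)u$, the index is the least $j$ for which $L_GL_f^{j-1}h$ is not constant. It then does not depend on the laws in Assumption 1.

**Proposition 1.**

1. Either $\kappa\le2n$ or $\kappa=\infty$.
2. If $\kappa=\infty$, each future output is a function of the current state plus a fixed linear function of the inputs. Hence $d_{T,N}(\tau)=0$ for all $T,N,\tau$.
3. If $\phi_0,\dots,\phi_q$ are linearly dependent for some $q<\kappa$, then $\kappa=\infty$ and the plant has a Koopman linear embedding of order at most $q$.

Constancy of the functions $L_GL_f^jh$ is the classical criterion for a linear input-output response [13], and the proof uses standard tools of exact linearization. We give it in Appendix A1 because we need the statement without controllability or observability assumptions. The bound $2n$ is attained for every $n$ (Section IV).

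For $\kappa<\infty$, put
$$
\rho_k=r_\kappa(x_0,u_k),\qquad \sigma=\|\rho_0\|>0 .
$$
Conditioning on $x_0$ and all inputs other than $u_k$, and using the choice of $b_\kappa$, gives the following facts.

> **(O)** The $\rho_k$ are mutually orthogonal and have norm $\sigma$. Their span, the span of the inputs, and the square-integrable functions of $x_0$ are mutually orthogonal. Moreover, $\rho_k\perp\mathcal M$ for $k\ge s$.

The sampled pulse response of $\kappa$ integrators with unit period, and its numerator polynomial, are
$$
\gamma_i=\frac{(i+1)^\kappa-i^\kappa}{\kappa!},\qquad
E(\lambda)=(1-\lambda)^\kappa\sum_{i\ge0}\gamma_i\lambda^i=\sum_{i<\kappa}\beta_i\lambda^i. \tag{6}
$$
Here $\kappa!E$ is the Euler–Frobenius polynomial. Its $\kappa-1$ zeros are the *sampling zeros*. They are simple and negative, and their set is invariant under $\lambda\mapsto1/\lambda$ [14], [15].

### B. Order of accuracy of the data-driven representation

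**Theorem 1.** Let Assumption 1 hold, fix $T$ and $N$, and let $\tau\to0$.

1. If $\kappa<\infty$, there is $c_{T,N}>0$ such that
$$
e_{T,N}(\tau)=c_{T,N}\,\tau^{\min(T,\kappa)}\,(1+O(\tau)), \tag{7}
$$
$$
d_{T,N}(\tau)=\sigma\Big(\sum_{i<N}\gamma_i^2\Big)^{1/2}\tau^\kappa\,(1+O(\tau)). \tag{8}
$$
A Koopman linear model with the lifting functions $\phi_0,\dots,\phi_\kappa$ attains (8).
2. If $\kappa=\infty$, then (7) holds when $\phi_0,\dots,\phi_T$ are linearly independent. Otherwise $e_{T,N}(\tau)=0$.

Thus, for finite $\kappa$, depth $2n$ already gives the order of accuracy of the best dictionary. The proof uses coordinates for the rows of the library that remain nondegenerate as $\tau\to0$.

**Lemma 1.** Let $q=\min(T,\kappa)$ and $\sum_i\pi_i\lambda^i=(1-\lambda)^{-q}$. There are linear functions $\xi_0,\dots,\xi_{L-1}$ of the sampled trajectory $(u,y)$, with coefficients depending on $\tau$, that have the following properties.

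1. The vectors $(u,y_{0:T-1})$ and $(u,\xi_{0:T-1})$ are related by a linear bijection.
2. For a linear function $\ell$ that does not depend on the trajectory,
$$
y_{L-1}=\ell(u,y_{0:T-1})+\tau^q\sum_{i<N}\pi_i\,\xi_{L-1-i}. \tag{9}
$$
3. For fixed $T,N$, we have $\xi_k=\xi_k^0+O(\tau)$ uniformly on $\mathcal X\times\mathcal U^L$, where
$$
\xi_k^0=\begin{cases}
\phi_k(x_0), & k<q,\\
\phi_q(x_0), & k\ge q,\ q<\kappa,\\
\phi_\kappa(x_0)+\sum_{i<\kappa}\beta_i\rho_{k-1-i}, & k\ge q=\kappa .
\end{cases} \tag{10}
$$

Lemma 1 is proved in Appendix A2.

**Proof of Theorem 1:** Let $\kappa<\infty$. Consider the sampled version of
$$
\dot z^{j-1}=z^j+b_ju\quad(1\le j\le\kappa),\qquad \dot z^\kappa=0,\qquad \hat y=z^0,
$$
where superscripts index components and $z^j(s\tau)=\phi_j(x_s)$. By (5), the error $y-\hat y$ is the $\kappa$-fold integral, starting at $s\tau$, of
$$
\phi_\kappa(x(t))-\phi_\kappa(x_s)+r_\kappa(x(t),u(t)).
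$$
On $[k\tau,(k+1)\tau)$ this integrand is $\rho_k+O(\tau)$. Therefore
$$
y_{L-1}-\hat y_{L-1}=\tau^\kappa\sum_{i<N}\gamma_i\rho_{L-2-i}+O(\tau^{\kappa+1}).
$$
We have $\hat y_{L-1}\in\mathcal M$, and the sum is orthogonal to $\mathcal M$ by (O). This proves (8) and shows that the model attains it.

Next, the inputs and $\xi_0^0,\dots,\xi_{T-1}^0$ are linearly independent in $L^2$. This follows from (O) and two observations. The functions $\phi_0,\dots,\phi_{\kappa-1}$ are independent by Proposition 1(3). Each $\xi_k^0$ with $k\ge\kappa$ contains $\rho_{k-1}$ with coefficient $\beta_0\ne0$, and no earlier one contains it.

The orthogonal projection onto $\mathcal L$ therefore differs by $O(\tau)$ from the projection onto $\mathcal L^0=\operatorname{span}(u,\xi^0_{0:T-1})$. By (9),
$$
\tau^{-q}e_{T,N}=c_{T,N}+O(\tau),\qquad
c_{T,N}=\operatorname{dist}\Big(\sum_{i<N}\pi_i\xi^0_{L-1-i},\ \mathcal L^0\Big). \tag{11}
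$$
If $T\ge\kappa$, then $c_{T,N}>0$ because $e_{T,N}\ge d_{T,N}$. If $T<\kappa$, then
$$
c_{T,N}=\binom{N+T-1}{T}\operatorname{dist}\big(\phi_T(x_0),\operatorname{span}\{\phi_j(x_0):j<T\}\big)>0 .
$$

The argument for $T<\kappa$ also applies when $\kappa=\infty$ and $\phi_0,\dots,\phi_T$ are independent. If they are dependent, Proposition 1(3) gives an embedding of order at most $T$. Then $y_{L-1}\in\mathcal L$ by the Cayley–Hamilton theorem. ∎

The order in (7) does not require infinite width.

**Definition 2.** Experiments $(x_0^i,u^i)\in\mathcal X\times\mathcal U^L$, $i=1,\dots,l$, provide *limiting lifted excitation* if the matrix $H^0$ with columns $\mathrm{col}(u^i,\xi^0_{0:T-1}(x_0^i,u^i))$ has full row rank $mL+T$.

For $T\le\kappa$, this is the rank condition of [1] with $\Phi=\mathrm{col}(\phi_0,\dots,\phi_{T-1})$, although $\Phi$ need not be an embedding. If $\kappa<\infty$, the linear independence just proved shows that independent random experiments satisfy the condition almost surely for all large $l$.

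**Theorem 2.** Let Assumption 1 hold. Fix $T$, $N$ and experiments that provide limiting lifted excitation, and record the library with period $\tau$. There are $C,\tau_0>0$ such that the following holds for every $\tau\le\tau_0$ and every trajectory with $(x_0,u)\in\mathcal X\times\mathcal U^L$. Equation (3) is solvable, its minimum-norm solution satisfies $\|g\|\le C$, and every solution satisfies
$$
\|Y_{\rm F}g-y_{\rm F}\|\le C(1+\|g\|)\,\tau^{\min(T,\kappa)} .
$$

**Proof:** By Lemma 1(1), equation (3) is equivalent to $H(\tau)g=\mathrm{col}(u,\xi_{0:T-1})$, where $H(\tau)$ collects the same quantities for the library. By Lemma 1(3), $H(\tau)\to H^0$ and the right side is uniformly bounded. This proves the first two claims.

For the third, apply (9) at each horizon up to $N$, both to the new trajectory and to each column. The terms $\ell$ cancel by (3). What remains is $\tau^q$ times a quantity bounded by $C(1+\|g\|)$. ∎

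### C. What lifting functions add

Beyond depth $\kappa$, only the constant $c_{T,N}$ can improve. Let $-\alpha_1,\dots,-\alpha_J$ be the zeros of $E$ in $(-1,0)$, so that
$$
J=\lfloor(\kappa-1)/2\rfloor\le n-1 .
$$
Reflect these zeros across the unit circle by setting
$$
\hat E(\lambda)=E(\lambda)\prod_{j=1}^J\frac{1+\alpha_j\lambda}{\alpha_j+\lambda},\qquad
\sum_{i\ge0}\hat\gamma_i\lambda^i=\frac{\hat E(\lambda)}{(1-\lambda)^\kappa}.
$$

**Theorem 3.** Let Assumption 1 hold and let $\kappa<\infty$. For each fixed $N$,
$$
\lim_{T\to\infty}\lim_{\tau\to0}\frac{e_{T,N}(\tau)}{d_{T,N}(\tau)}
=R_{\kappa,N}:=\left(\frac{\sum_{i<N}\hat\gamma_i^2}{\sum_{i<N}\gamma_i^2}\right)^{1/2}. \tag{12}
$$
In particular, $R_{\kappa,1}=\prod_j\alpha_j^{-1}$ is the product of the moduli of the sampling zeros outside the unit circle. Moreover,
$$
\lim_{T\to\infty}\lim_{\tau\to0}\frac{e_{T,N}(\tau)}{d_{T,N+J}(\tau)}\le1. \tag{13}
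$$

The plant and the two laws enter (12) only through $\kappa$. In this limit, lifting gains nothing if $\kappa\le2$. In general, the library predicts $N$ steps ahead at least as accurately as any Koopman linear model predicts $N+n-1$ steps ahead.

**Proof:** Let $T\ge\kappa$, and let $a$ be the distance from $\phi_\kappa(x_0)$ to $\operatorname{span}\{\phi_j(x_0):j<\kappa\}$. For a real polynomial $P=\sum P_i\lambda^i$ of degree at most $L-1-\kappa$, (10) gives
$$
\sum_iP_i\,\xi^0_{L-1-i}=P(1)\phi_\kappa(x_0)+\sum_j(PE)_j\,\rho_{L-2-j}.
$$
In the distance (11), the first $N$ coefficients of $P$ are prescribed and the others are free. By (O),
$$
c_{T,N}^2=\min\big\{a^2P(1)^2+\sigma^2\|PE\|^2:\ \deg P\le L-1-\kappa,\ \ P\equiv(1-\lambda)^{-\kappa}\bmod\lambda^N\big\}. \tag{14}
$$
Since $|E|=|\hat E|$ on the unit circle, $\|PE\|=\|P\hat E\|$. The first $N$ coefficients of $P\hat E$ are $\hat\gamma_0,\dots,\hat\gamma_{N-1}$. Hence $c_{T,N}^2\ge\sigma^2\sum_{i<N}\hat\gamma_i^2$.

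For the converse, choose a polynomial $P^0$ that satisfies the congruence and has $P^0(1)=0$. Write $P^0\hat E=\sum_{i<N}\hat\gamma_i\lambda^i+\lambda^NV$. For any real polynomial $Q$, the choice $P=P^0+\lambda^N(1-\lambda)Q$ is admissible once $T$ is large, and its cost in (14) is
$$
\sigma^2\sum_{i<N}\hat\gamma_i^2+\sigma^2\|V+(1-\lambda)\hat EQ\|^2 .
$$
A polynomial without zeros in the open unit disc is outer, so its polynomial multiples are dense in $H^2$ by Beurling's theorem [16]. This applies to $(1-\lambda)\hat E$. The last term can therefore be made arbitrarily small, and taking real parts of coefficients keeps $Q$ real. Together with (8), this proves (12). For $N=1$, the ratio is $\hat E(0)/E(0)=\prod_j\alpha_j^{-1}$.

For (13), note that
$$
\frac{\lambda(1+\alpha\lambda)}{1-\lambda}\quad\text{and}\quad\frac{\alpha+\lambda}{1-\lambda}
$$
have coefficients $(0,1,1+\alpha,1+\alpha,\dots)$ and $(\alpha,1+\alpha,1+\alpha,\dots)$, respectively. The second sequence dominates the first. Multiply these $J$ comparisons, and then multiply by
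$$
\frac{E(\lambda)}{(1-\lambda)^{\kappa-J}\prod_j(\alpha_j+\lambda)},
$$
which has nonnegative coefficients because all zeros of $E$ are negative. The result is $0\le\hat\gamma_i\le\gamma_{i+J}$ for all $i$, which gives (13). ∎

So far, the horizon $N\tau$ shrinks in proportion to $\tau$. The next result fixes the duration of the past window and lets the horizon shrink only logarithmically.

**Theorem 4.** Let Assumption 1 hold, and take $T=\lfloor t_0/\tau\rfloor+1$.

1. If $\kappa<\infty$, there is $t_*>0$ with the following property. For each $t_0\in(0,t_*]$ there are $c,C>0$ such that, for all small $\tau$ and all $1\le N\le c/(\tau\log^2\tau)$,
$$
1\le\frac{e_{T,N}(\tau)^2}{d_{T,N}(\tau)^2}\le1+C\Big(\frac1N+N\tau\log^2\tau\Big). \tag{15}
$$
2. There is a plant with $n=3$ and $\kappa=1$, with laws satisfying Assumption 1, that has the following property. For each $t_0\in(0,1]$ there is $c>0$ such that, for all small $\tau$ and all $1\le N\le1/\tau$,
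$$
\frac{e_{T,N}(\tau)^2}{d_{T,N}(\tau)^2}\ge1+cN\tau\log^2\tau. \tag{16}
$$

The proof is in Appendices A3 and A4. By (15), lifting functions are asymptotically redundant, including the constant factor, when $\tau\ll N\tau\ll1/\log^2\tau$. By (16), they can gain an unbounded factor on longer horizons.

**Remark 1.** The Euler–Frobenius polynomial appears in nonlinear sampled-data models through the relative degree [17]. Here it is indexed by $\kappa$, the first derivative of the output in which the input acts other than through a constant gain. The reflection of zeros in Theorem 3 is the classical Szegő–Kolmogorov argument of linear prediction. Similar penalties for nonminimum-phase zeros are familiar in filtering [18]. Extrapolating analytic signals by polynomials of logarithmic degree, as we do for Theorem 4, is also an established idea [19].

**Remark 2.** Measuring further outputs enlarges $\mathcal L$ and leaves $\mathcal M$ unchanged. Thus (8) and all our upper bounds on $e_{T,N}$ hold for each output of a multi-output plant. The lower bounds on $e_{T,N}$, other than $e_{T,N}\ge d_{T,N}$, need not carry over. However, Appendix B2 gives plants for which the factor $R_{\kappa,N}$ persists even when the whole state is measured.

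## IV. Worked Examples

### A. Computing the index

Consider a continuous-time analogue of the example in [1], with an added coupling:
$$
\dot x_1=-0.1x_1+\varepsilon x_2,\qquad \dot x_2=-x_2+x_1^2+x_1^3+x_1^4+u,\qquad y=x_2 .
$$
In the examples, subscripts on $x$ denote components. For $\varepsilon=0$, the lifting $(x_2,x_1^2,x_1^3,x_1^4)$ is an embedding, so depth $4$ is exact. For $\varepsilon\ne0$, the first three functions $L_GL_f^{j-1}h$ are
$$
1,\qquad -1,\qquad 1+\varepsilon(2x_1+3x_1^2+4x_1^3).
$$
Hence $\kappa=3$. The error has order $\tau^3$ for every fixed depth $T\ge3$.

Next consider $y^{(n)}=-\sin y+u$, with state $(y,\dots,y^{(n-1)})$. For $j<2n$, the function $L_GL_f^{j-1}h$ equals $1$ if $j=n$ and $0$ otherwise. For $j=2n$ it equals $-\cos y$. Thus $\kappa=2n$. In particular, a pendulum with a measured angle has $\kappa=4$.

### B. The price of using no dictionary

For $\kappa=3$ and $\kappa=4$, the polynomial $\kappa!E$ equals $1+4\lambda+\lambda^2$ and $(1+\lambda)(1+10\lambda+\lambda^2)$, respectively. Evaluating (12) gives the following ratios.

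| $R_{\kappa,N}$ | $N=1$ | $N=2$ | $N=5$ | $N=20$ |
|---|---|---|---|---|
| $\kappa\le2$ | $1$ | $1$ | $1$ | $1$ |
| $\kappa=3$ | $2+\sqrt3\approx3.73$ | $1.94$ | $1.32$ | $1.07$ |
| $\kappa=4$ | $5+2\sqrt6\approx9.90$ | $3.49$ | $1.71$ | $1.15$ |

For the pendulum at $N=20$, the limiting error of a library of angles and torques is about 15% above that of the best Koopman linear model with access to the full state.

## V. Conclusions

For fast-sampled single-output analytic plants under Assumption 1, the saturation index plays the role that the embedding order plays in [1]. When finite, it is at most $2n$. It determines the least depth with optimal order, the best order available to any Koopman linear model, and the limiting advantage of lifting. These results concern open-loop prediction from exact measurements. The coordinates in Lemma 1 use high-order differences, which amplify noise. Measurement noise, correlated inputs and closed-loop performance remain to be analyzed.

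## Appendix

### A. Technical proofs

#### 1) Proof of Proposition 1

For $u\in\mathcal U$, let $G_u=F(\cdot,u)-f$. By (5), $r_j\equiv0$ exactly when $L_{G_u}\phi_{j-1}$ equals a constant row times $u$, and this row is then $b_j$.

*Statement 3.* Take $q$ minimal. Then $\phi_q$ lies in the span of $\phi_0,\dots,\phi_{q-1}$, and applying $L_f$ shows that every $\phi_j$ does. Since $r_1,\dots,r_q$ vanish, all $r_j$ vanish. By (5), $\mathrm{col}(\phi_0,\dots,\phi_{q-1})$ obeys a linear differential equation. Sampling it gives the embedding.

*Statement 1.* Suppose $\kappa>2n$. The identity $L_{[f,V]}=L_fL_V-L_VL_f$ and induction on $j$ give
$$
L_{\mathrm{ad}_f^jG_u}\phi_i=(-1)^jb_{i+j+1}u=(-1)^jL_{G_u}\phi_{i+j},\qquad i+j\le2n-1. \tag{17}
$$
The $n+1$ covectors $d\phi_0(0),\dots,d\phi_n(0)$ are dependent. So for some $q\le n$ there is a function $\eta=\phi_q-\sum_{i<q}c_i\phi_i$ with $d\eta(0)=0$. Put $\eta_j=L_f^j\eta$.

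For $j<n$, (17) shows that $L_{\mathrm{ad}_f^jG_u}\eta$ is constant and equals $(-1)^jL_{G_u}\eta_j$. It vanishes at the origin. Hence $L_{G_u}\eta_j\equiv0$ for $j<n$.

Now work over the fraction field of the analytic functions on $\mathbb R^n$. For some $k\le n$, the form $d\eta_k$ is a combination of $d\eta_0,\dots,d\eta_{k-1}$. Repeated Lie differentiation along $f$ shows that every $d\eta_j$ is such a combination. Therefore
$$
L_{G_u}\eta_j\equiv0\qquad\text{for all }j\ge0,\ u\in\mathcal U. \tag{18}
$$
Since $\eta_j=\phi_{q+j}-\sum_{i<q}c_i\phi_{i+j}$, induction shows that each $L_{G_u}\phi_j$ is a constant row times $u$. Thus $\kappa=\infty$.

*Statement 2.* Construct $\eta$ as above. By (18), $\frac{d}{dt}\eta_j(x(t))=\eta_{j+1}(x(t))$ along every trajectory. So $\eta(x(t))$ is smooth in $t$, and it is analytic on each closed sampling interval. For $t\ge s\tau$ it is therefore determined by its derivatives $\eta_j(x_s)$, whatever the inputs are.

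By (5), $\mathrm{col}(\phi_0,\dots,\phi_{q-1})$ obeys a constant-coefficient linear equation driven by $u(t)$ and $\eta(x(t))$. Variation of constants gives the claim. If $q=0$, then $y=\eta(x)$ and the claim is immediate. ∎

#### 2) Proof of Lemma 1

Define
$$
\tilde y(t)=y(t)-\sum_{j=1}^q\int_0^t\frac{(t-t')^{j-1}}{(j-1)!}\,b_ju(t')\,dt',\qquad
v(t)=\phi_q(x(t))+r_q(x(t),u(t)).
$$
Since $r_j\equiv0$ for $j<q$, repeated integration of (5) gives
$$
\tilde y(t)=\sum_{j<q}\phi_j(x_0)\frac{t^j}{j!}+\int_0^t\frac{(t-t')^{q-1}}{(q-1)!}\,v(t')\,dt'. \tag{19}
$$
With $\tilde y_k=\tilde y(k\tau)$, set
$$
\xi_k=\tau^{-k}\Delta^k\tilde y_0\quad(k<q),\qquad \xi_k=\tau^{-q}\Delta^q\tilde y_{k-q}\quad(k\ge q).
$$
The difference $y_k-\tilde y_k$ is linear in $u$, and the map from $(\tilde y_k)$ to $(\xi_k)$ is triangular with nonzero diagonal. This proves statement 1.

Subtract from $\tilde y_k$ the polynomial in $k$ of degree less than $q$ that interpolates it at $T-q,\dots,T-1$. The remainder vanishes at these points and has the same $q$-th differences as $\tilde y$. Summing $q$ times gives (9).

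Let $S_j$ be the $j$-fold convolution of the indicator function of $[0,1]$. For $1\le j\le q$,
$$
\tau^{-j}\Delta^j\tilde y_k=\int_0^jS_j(\theta)\,\tilde y^{(j)}((k+\theta)\tau)\,d\theta. \tag{20}
$$
The function $S_j$ is nonnegative, symmetric about $j/2$, and has integral one. The same formula applied to the pulse response in (6) gives $\beta_i=\int_i^{i+1}S_\kappa$.

On $[0,L\tau]$ we have $x(t)=x_0+O(\tau)$ uniformly. By (19), $\tilde y^{(j)}=\phi_j(x_0)+O(\tau)$ for $j<q$, and $\tilde y^{(q)}=\phi_q(x_0)+r_q(x_0,u(t))+O(\tau)$. Substitution in (20) gives (10). ∎

#### 3) Proof of Theorem 4, statement 1

Let $\bar x(t)$ solve $\dot{\bar x}=f(\bar x)$ with $\bar x(0)=x_0$, and put $\zeta(t)=\phi_\kappa(\bar x(t))$. By compactness, analyticity and continuity, we can choose $t_*$ so that:

- all controlled solutions starting in $\mathcal X$, and all $\bar x$, stay in one compact set on $[0,2t_*]$;
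- $\zeta$ is holomorphic and bounded on $|t|\le6t_*$, uniformly in $x_0\in\mathcal X$;
- for $t\in[0,2t_*]$, the distance from $r_\kappa(\bar x(t),u_0)$ to the span of the entries of $u_0$ is at least $\sigma/2$.

Take $c=t_0/32$ in the bound on $N$. For small $\tau$ we have $T\ge\kappa$ and $L\tau\le2t_*$. Below, constants do not depend on $\tau$ or $N$, and $O_2$ denotes a bound in $L^2$.

*Step 1: the samples are a polynomial plus small and uncorrelated terms.* We have
$$
x_{k+1}=x_k+\tau f(x_k)+\tau\big(F(x_k,u_k)-f(x_k)\big)+O(\tau^2).
$$
The terms in parentheses are bounded martingale differences. Comparing with $\bar x$ gives
$$
\|x_k-\bar x(k\tau)\|\le C\tau\sum_{i<k}\|x_i-\bar x(i\tau)\|+C\tau\sqrt k+Ck\tau^2 .
$$
By Grönwall's inequality, $x(t)=\bar x(t)+O_2(\sqrt\tau)$ on $[0,2t_*]$.

Let $D=\lceil\log(1/\tau)\rceil$. By Cauchy's estimates, the Taylor polynomial of $\zeta$ of degree $D$ has error at most $C3^{-D}\le C\tau$ on this interval. Put $\bar\rho_k=r_\kappa(\bar x(k\tau),u_k)$. These variables are bounded and mutually orthogonal. By (20),
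$$
\xi_k=p(k)+\sum_{i<\kappa}\beta_i\bar\rho_{k-1-i}+O_2(\sqrt\tau),\qquad \kappa\le k<L, \tag{21}
$$
where $p$ is a polynomial of degree at most $D$ whose coefficients depend on the trajectory only through $x_0$.

*Step 2: the library can extrapolate $p$.* Let $K=s-\kappa$. For small $\tau$ we have $K\ge t_0/(2\tau)\ge4D^2N$. For each $1\le j\le N$, Lemma 2 in Appendix B1 gives deterministic weights with
$$
p(s+j)=\sum_{k=\kappa}^sw_kp(k),\qquad \|w\|\le CD\sqrt\tau,\qquad \sum_k|w_k|\le\sqrt{K+1}\,\|w\|\le CD .
$$
Since $\sum_kw_k\xi_k\in\mathcal L$, (21) and orthogonality give
$$
\operatorname{dist}(p(s+j),\mathcal L)\le C\|w\|+C\sqrt\tau\sum_k|w_k|\le CD\sqrt\tau. \tag{22}
$$

*Step 3: comparison of the errors.* Let $\rho_k^\perp$ be $\bar\rho_k$ minus its projection onto the entries of $u_k$. As in (O), these variables are mutually orthogonal, and $\rho_k^\perp\perp\mathcal M$ for $k\ge s$. Also $\|\rho_k^\perp\|\ge\sigma/2$.

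Insert (21) in (9), and use $\pi_i\le N^{\kappa-1}$ for $i<N$. This gives
$$
y_{L-1}=\ell'+\tau^\kappa(\omega+\mu+\epsilon),\qquad \ell'\in\mathcal L,\qquad \|\epsilon\|\le CN^\kappa\sqrt\tau,
$$
where
$$
\omega=\sum_{i<N}\gamma_i\rho^\perp_{L-2-i},\qquad
\mu=\sum_{i<N}\pi_ip(L-1-i)+\sum_{\substack{i<N,\ j<\kappa\\ i+j\ge N}}\pi_i\beta_j\bar\rho_{L-2-i-j}.
$$
The last sum has at most $\kappa^2$ terms, all involving $\bar\rho_k$ with $k<s$. Hence $\mu\in\mathcal M$, and (22) gives
$$
\operatorname{dist}(\mu,\mathcal L)\le C\big(N^\kappa D\sqrt\tau+N^{\kappa-1}\big).
$$

We have $\omega\perp\mathcal M$. Since $\sum_{i<N}\gamma_i=N^\kappa/\kappa!$, the Cauchy–Schwarz inequality gives $\|\omega\|\ge\sigma N^{\kappa-1/2}/(2\,\kappa!)$. As $N\tau\to0$ uniformly in the stated range, for small $\tau$ we obtain
$$
d_{T,N}\ge\tau^\kappa(\|\omega\|-\|\epsilon\|)\ge C^{-1}\tau^\kappa N^{\kappa-1/2}.
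$$

Let $\Pi$ be the orthogonal projection onto $\mathcal M$. Then $\Pi y_{L-1}=\ell'+\tau^\kappa(\mu+\Pi\epsilon)$. Since $\mathcal L\subset\mathcal M$,
$$
e_{T,N}^2-d_{T,N}^2=\operatorname{dist}(\Pi y_{L-1},\mathcal L)^2\le C\tau^{2\kappa}\big(N^{2\kappa}D^2\tau+N^{2\kappa-2}\big).
$$
Dividing by $d_{T,N}^2$ gives (15). ∎

#### 4) Proof of Theorem 4, statement 2

Take the plant with state $(\theta,a,y)$ given by
$$
\dot\theta=1,\qquad\dot a=0,\qquad\dot y=\frac{3}{5-4\cos\theta}+au .
$$
Let the initial state be uniform on $[0,2\pi]\times[-1,1]^2$, and let $u_k=\pm1$ with equal probabilities. Then $\kappa=1$, $\rho_k=au_k$ and $\sigma^2=1/3$. The drift of $y$ is
$$
\zeta(t)=\sum_{j\in\mathbb Z}2^{-|j|}e^{\mathrm ij(\theta(0)+t)} .
$$

Put $t_1=s\tau$, which lies in $[t_0/2,t_0]$ for small $\tau$. Write $\langle\cdot\rangle_k$ for the average over $[(k-1)\tau,k\tau]$, and $\langle\cdot\rangle_{\rm F}$ for the average over $[t_1,t_1+N\tau]$. Then
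$$
\xi_k=\langle\zeta\rangle_k+\rho_{k-1}\quad(k\ge1),\qquad
y_{L-1}=y_s+N\tau\langle\zeta\rangle_{\rm F}+\tau\sum_{k=s}^{L-2}\rho_k .
$$
Thus $d_{T,N}^2=\sigma^2N\tau^2$. The inputs and $y_0$ are orthogonal to $\langle\zeta\rangle_{\rm F}$ and to $\xi_1,\dots,\xi_s$. Hence $e_{T,N}^2-d_{T,N}^2=(N\tau)^2W$, where
$$
W=\min_w\Big\{\sum_{j\in\mathbb Z}4^{-|j|}|\Lambda_w(e^{\mathrm ijt})|^2+\sigma^2\|w\|^2\Big\},\qquad
\Lambda_w(\chi)=\langle\chi\rangle_{\rm F}-\sum_{k=1}^sw_k\langle\chi\rangle_k .
$$
It suffices to prove $W\ge c\tau\log^2\tau$.

Let $U_{D-1}$ be the Chebyshev polynomial of the second kind, and set
$$
\nu(t)=\frac{\sin((2t-t_1)/4)}{\sin(t_1/4)},\qquad \chi(t)=\frac{U_{D-1}(\nu(t))^2}{D^2}.
$$
This test function has three properties.

- It is a polynomial in $\nu^2$ of degree $D-1$, hence a trigonometric polynomial of degree less than $D$. On $\mathbb R$ it is bounded by $C_1^D$, where $C_1>1$ depends only on $t_0$.
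- On $[t_1,t_1+1]$ we have $\nu\ge1$, so $\chi\ge1$.
- On $[0,t_1]$, $\nu$ increases from $-1$ to $1$ with $\nu'\ge1$. There $|U_{D-1}(\nu)|\le\min\{D,(1-\nu^2)^{-1/2}\}$, and so
$$
\tau\sum_{k=1}^s\langle\chi\rangle_k^2\le\int_0^{t_1}\chi^2\,dt\le2\int_0^1\min\{1,(D^2z)^{-2}\}\,dz\le\frac4{D^2}.
$$

For the minimizing $w$, the Cauchy–Schwarz inequality and Parseval's identity now give
$$
1\le\langle\chi\rangle_{\rm F}=\Lambda_w(\chi)+\sum_kw_k\langle\chi\rangle_k\le\sqrt W\Big((2C_1)^D+\frac{2}{\sigma D\sqrt\tau}\Big).
$$
Choose $D=\lfloor\log(1/\tau)/(4\log(2C_1))\rfloor$. Then $(2C_1)^D\le\tau^{-1/4}$, and the second term dominates for small $\tau$. Therefore $W\ge cD^2\tau$, which proves (16). ∎

### B. Auxiliary technical discussions

#### 1) Polynomial extrapolation

**Lemma 2.** Let $D,N\ge1$ and $K\ge4D^2N$ be integers. For each $1\le j\le N$ there is $w\in\mathbb R^{K+1}$ with $\|w\|^2\le87D^2/K$ such that $p(K+j)=\sum_{k=0}^Kw_kp(k)$ for every real polynomial $p$ of degree at most $D$.

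**Proof:** Let $M=\max_{[0,K]}|p|$. Markov's inequality [20] states that $|p'|\le2D^2M/K$ on $[0,K]$. Iterating it and expanding $p$ at $K$ gives
$$
|p(K+j)|\le M\exp(2D^2N/K)\le M\exp(1/2).
$$
The same inequality gives $|p|\ge M/2$ on a subinterval of $[0,K]$ of length $K/(4D^2)\ge1$. This subinterval contains at least $K/(8D^2)$ integers. Hence $\sum_kp(k)^2\ge M^2K/(32D^2)$, and
$$
p(K+j)^2\le\frac{87D^2}{K}\sum_{k=0}^Kp(k)^2 .
$$
The Riesz representation of the functional $(p(0),\dots,p(K))\mapsto p(K+j)$ gives $w$. ∎

#### 2) Full-state measurement need not remove the gap

For an integer $\kappa\ge3$, consider
$$
\dot x_1=x_2^2,\qquad \dot x_i=x_{i+1}\ \ (2\le i<\kappa),\qquad \dot x_\kappa=u,
$$
and predict $y=x_1$ from past samples of the whole state. For $1\le j<\kappa$, the function $\phi_j$ is a quadratic form in $x_2,\dots,x_{j+1}$ that contains the monomial $x_2x_{j+1}$. Also $L_G\phi_{\kappa-1}=2x_2$. So the saturation index is $\kappa$.

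The additional outputs evolve linearly, and they enlarge $\mathcal L$ only by $x_2(0),\dots,x_\kappa(0)$. The functions $\phi_0,\dots,\phi_{\kappa-1}$ remain independent modulo these linear functions. Thus (11) and (14) still hold, with $\mathcal L^0$ enlarged accordingly and a possibly smaller value of $a$. The limit (12) does not depend on $a$, so the ratio is again $R_{\kappa,N}$.
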